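# Mode selection for observer-based stabilization of non-collocated diffusion-reaction systems: nearly sharp bounds on the required dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many modes a modal observer-based controller must contain in order to stabilize a one-dimensional diffusion-reaction equation with $N$ unstable modes. The input is a Dirichlet boundary value. The output is a point value away from the actuator, at a position that is neither a node of an eigenfunction nor a Liouville number. If the slowest modes are retained, as is customary, their number must grow exponentially in $N$ for every choice of nominally stabilizing gains. We prove that $N^{2+o(1)}$ modes are necessary and sufficient if the stable modes to be retained may be chosen freely. For rational sensor positions the bounds differ only by a factor of order $\log\log N$. The spillover gain of the best $n$-mode subsystem is shown to be $\exp(-n^{1/2+o(1)})$, whereas that of the $n$ slowest modes decays algebraically. A second construction, which may use more modes, keeps the largest retained index polynomial in $N$.

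## 1. Introduction

A controller designed for finitely many modes of a distributed parameter system also excites the remaining modes, and these enter the measurement. This spillover can destabilize the loop. For parabolic systems the standard remedy goes back to Balas [2] and Sakawa [17]: the observer reproduces the $n$ slowest modes, and $n$ is increased until the residual dynamics is harmless.

Much is known about sufficient values of $n$. For bounded input and output operators, explicit conditions are given in [1, 10]. Matrix inequalities and Riccati conditions that cover boundary actuation or sensing are developed in [12, 15, 19]. Controllers obtained by reducing Galerkin models are shown in [16] to stabilize when the orders are sufficiently large. Closest to this work, Grüne and Meurer [7] treat Dirichlet actuation with a point sensor at a rational position. They arrange the residual modes in groups whose contributions nearly cancel, obtain a spillover gain of order $1/n$, and apply a small-gain argument. They regard the resulting bound on $n$ as conservative and determine $n$ numerically. None of these results gives the growth of the dimension that is actually required.

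The present paper determines this growth up to logarithmic factors. The starting point is the cancellation observed in [7]. If the observer may retain any set of modes that includes the unstable ones, cancellation of very high order can be created among the omitted modes. The controller structure stays the same, and each retained mode keeps its eigenvalue and its input and output coefficients.

Consider the boundary-controlled prototype of [7] with a large reaction coefficient $r$, so that $N\sim\sqrt r/\pi$. Let the sensor position be neither a node nor a Liouville number. We allow all gains that stabilize the design model and show the following.

1. A design based on the $n$ slowest modes requires $n\ge e^{c\sqrt r}$.
2. The least number $n^*(r)$ of freely selected modes satisfies
$$c\,\frac{r}{(\log r)^3}\le n^*(r)\le C\,\frac{r\log\log r}{(\log r)^2}.$$
For rational positions the exponent $3$ can be replaced by $2$.
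3. For fixed $r$, the least spillover gain attainable with $n$ modes is $\exp(-n^{1/2+o(1)})$.
4. A stabilizing selection exists among the first $Cr^{24}$ modes.

Statements 2 and 3 are proved for an abstract class of systems. The lower bounds concern modal observers only, and no claim is made about other compensators. The set constructed for statement 2 may contain exponentially large indices, while the set in statement 4 need not have nearly minimal size.

Choosing the best subset of modes of a finite-dimensional model was formulated as an integer program in [20]. We are not aware of earlier rates for this problem in the present setting. Our upper bound uses the error feedback principle of sigma-delta quantization, for which exponential accuracy is due to Güntürk [8] and the role of Chebyshev points appears in [5]. We combine it with the bang-bang solution of Markov's moment problem [11]. The lower bound uses peaking polynomials in the spirit of Borwein, Erdélyi and Kós [4]. The proof of statement 4 combines a Fourier existence argument, as in [13], with Pisot's pigeonhole method [18].

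Section 2 introduces the prototype, and Section 3 the abstract model and the controller. Section 4 contains the auxiliary estimates for the main results in Section 5. Section 6 bounds the largest selected index, using an arithmetic lemma proved in the appendix.

### Notation

The letters $c,C>0$ denote constants that may change from line to line. Unless stated otherwise, they depend on the modal data but not on $r$, the selected modes or the gains. We write $a\asymp b$ if $cb\le a\le Cb$. The norm of $L^1(0,\infty)$ is $\|\cdot\|_1$, and $\|\cdot\|_\infty$ is the supremum over $\operatorname{Re}s\ge0$. The norm of a measure is its total variation. The Chebyshev polynomials of the first kind are denoted by $T_d$.

## 2. A prototype system

Let $r\ge1$ and $\xi\in[0,1)$, and consider
$$\partial_tx=\partial_z^2x+rx,\qquad \partial_zx|_{z=0}=0,\qquad x|_{z=1}=u,\qquad y=x|_{z=\xi}.\tag{1}$$
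Expansion in the orthonormal basis $\sqrt2\cos(\omega_kz)$ of $L^2(0,1)$, with $\omega_k=(k-\frac12)\pi$, gives
$$\dot x_k=\lambda_kx_k+b_ku,\qquad \lambda_k=r-\omega_k^2,\qquad y=\sum_{k\ge1}c_kx_k,\tag{2}$$
where $b_k=\sqrt2(-1)^{k+1}\omega_k$ and $c_k=\sqrt2\cos(\omega_k\xi)$. With $\theta=\pi(1-\xi)\in(0,\pi]$, the normalized residues are
$$a_k:=\frac{b_kc_k}{2\omega_k}=\sin\big((k-\tfrac12)\theta\big).$$
They satisfy
$$\sum_{k=1}^ja_k=\frac{1-\cos j\theta}{2\sin(\theta/2)},\qquad a_k^2+a_{k+1}^2=1-\cos\theta\cos2k\theta\ge c.\tag{3}$$

We call $\xi$ *regular* if either $\xi=p/q$ in lowest terms with $p+q$ odd, or $\xi$ is irrational and not a Liouville number. Almost every position is regular, and so is the position $\xi=1/4$ used in [7]. The excluded rationals are the nodes of the eigenfunctions. For them, (1) is not detectable when $r$ is large.

## 3. An abstract model

### 3.1 Problem setup

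We now consider (2) on $\ell^2$ with general real data $\omega_k,b_k,c_k$ that do not depend on $r\ge1$. As before, $a_k=b_kc_k/(2\omega_k)$.

**Assumption 3.1.**

- **(A1)** $\omega_1>0$, $\ \omega_{k+1}-\omega_k\asymp1$, $\ |b_k|\le Ck$ and $|c_k|\le C$.
- **(A2)** $\big|\sum_{k=i}^ja_k\big|\le C$ whenever $i\le j\le2i$.

These two conditions are in force throughout. For large $r$, the number $N$ of eigenvalues $\lambda_k\ge0$ satisfies $N\asymp\sqrt r$. A finite set $S\subset\mathbb N$ is called *admissible* if it contains $1,\dots,N$. The impulse response and the transfer function of its residual system are
$$h_S(t)=\sum_{k\notin S}b_kc_ke^{\lambda_kt},\qquad \Delta_S(s)=\sum_{k\notin S}\frac{b_kc_k}{s-\lambda_k}.$$
Series are summed in the order of increasing $k$. The $L^\infty$-gain of the residual system is $\|h_S\|_1$, and its $L^2$-gain is $\|\Delta_S\|_\infty\le\|h_S\|_1$.

Put $v_k=1/\omega_k$ and
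$$F(v)=\Big(t\mapsto\frac2v\,e^{(r-v^{-2})t}\Big),\qquad f_s(v)=\frac{2v}{1+(s-r)v^2}.$$
Then $h_S=\sum_{k\notin S}a_kF(v_k)$ and $\Delta_S(s)=\sum_{k\notin S}a_kf_s(v_k)$. In the sector $|\arg v|<\pi/6$, $|v|<1/(2\sqrt r)$, the function $F$ is holomorphic with values in $L^1$, and $\|F(v)\|_1\le8|v|$. Cauchy's estimate gives
$$\|F'(v)\|_1\le C\qquad\text{for }|\arg v|\le\pi/8,\quad0<|v|\le1/(4\sqrt r).\tag{4}$$

**Lemma 3.2.** *If $\omega_j\ge4\sqrt r$, then $\|h_{\{1,\dots,j\}}\|_1\le C/j$. For admissible $S$ and small $\delta>0$, the series for $e^{\delta t}h_S$ converges in $L^1$. Moreover, $|\Delta_S(s)|\le C(|S|+\sqrt r)$ for $\operatorname{Re}s\ge r/4$.*

*Proof.* Summation by parts, (A2) and (4) give $\|\sum_{k=i}^{i'}a_kF(v_k)\|_1\le C/i$ for $j\le i\le i'\le2i$. Adding dyadic blocks proves the first claim. The second follows on replacing $r$ by $r+\delta$.

For the third, take the least $j$ with $\omega_j\ge4\sqrt r$. The sets $S$ and $\{1,\dots,j\}$ differ in at most $|S|+j$ indices. Each of these has $\lambda_k<0$, hence $|s-\lambda_k|\ge\omega_k^2/4$, and so contributes at most $C$. ∎

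For continuous $u$ we define the $x_k$ by variation of constants. By Lemma 3.2 the series for $y$ converges in $L^1_{\rm loc}$. For the prototype its sum is the point value in (1), since the solution is smooth in $z$ near $\xi$ for $t>0$.

### 3.2 System decomposition and observer-based control design

Let $S$ be admissible. Write $\Lambda=\operatorname{diag}(\lambda_k)_{k\in S}$, $\mathbf b=(b_k)_{k\in S}$ and $\mathbf c=(c_k)_{k\in S}$. The controller is
$$\dot{\hat{\mathbf x}}=\Lambda\hat{\mathbf x}+\mathbf bu+\mathbf l\,(y-\mathbf c^T\hat{\mathbf x}),\qquad u=-\mathbf g^T\hat{\mathbf x}.\tag{5}$$
For $S=\{1,\dots,n\}$ this is the controller of [7].

**Definition 3.3.** The gains $\mathbf g,\mathbf l\in\mathbb R^S$ are *nominally stabilizing* if $\Lambda-\mathbf b\mathbf g^T$ and $\Lambda-\mathbf l\mathbf c^T$ are Hurwitz. An admissible set $S$ is *stabilizing* if, for some such gains, the loop (2), (5) is exponentially stable on $\ell^2\times\mathbb R^S$. The least cardinality of a stabilizing set is denoted by $n^*(r)$.

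With $\mathbf e=(x_k)_{k\in S}-\hat{\mathbf x}$ and $y_f=\sum_{k\notin S}c_kx_k$ we have
$$\dot{\mathbf e}=(\Lambda-\mathbf l\mathbf c^T)\mathbf e-\mathbf ly_f,\qquad \dot{\hat{\mathbf x}}=(\Lambda-\mathbf b\mathbf g^T)\hat{\mathbf x}+\mathbf l(\mathbf c^T\mathbf e+y_f).\tag{6}$$
By the rank-one resolvent formula, the transfer function from $y_f$ to $-u$ is
$$M(s)=\frac{\sum_{k\in S}\frac{g_kl_k}{s-\lambda_k}}{\Big(1+\sum_{k\in S}\frac{g_kb_k}{s-\lambda_k}\Big)\Big(1+\sum_{k\in S}\frac{c_kl_k}{s-\lambda_k}\Big)}.\tag{7}$$
For nominally stabilizing gains, $M$ is a strictly proper quotient of polynomials of degree at most $2|S|$ with Hurwitz denominator. For $k\le N$ the numbers $g_kb_k$ and $c_kl_k$ are then nonzero, so that
$$M(\lambda_k)=0,\qquad M'(\lambda_k)=\frac1{b_kc_k}\qquad(k\le N).\tag{8}$$

**Lemma 3.4.** *Let the gains be nominally stabilizing. If $|M\Delta_S|<1$ for $\operatorname{Re}s\ge0$, the loop is exponentially stable. If the loop is exponentially stable, then $1+M\Delta_S$ has no zero with $\operatorname{Re}s>0$.*

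*Proof.* In this proof the constants may depend on $r$, $S$ and the gains. Let $\mu$ be the impulse response of $M$. The loop is equivalent to the Volterra equation $u+\mu*h_S*u=u_0$, where $u_0$ is determined by the initial state. Since $\sum_{k\notin S}|c_k/\lambda_k|<\infty$, we have $|u_0(t)|\le Ce^{-\delta t}$ for small $\delta>0$ and all initial states of norm one.

Under the small-gain condition, $1+M\Delta_S$ has no zeros in $\operatorname{Re}s\ge-\delta$ if $\delta$ is small. By the Paley–Wiener theorem [6, Ch. 2, Thm. 4.1], the resolvent kernel is then integrable with weight $e^{\delta t}$. Hence $|u(t)|\le Ce^{-\delta t}$ and
$$|x_k(t)|\le e^{-\delta t}\big(|x_k(0)|+C/k\big)\qquad(k\notin S).$$
Also $e^{\delta t}y_f$ is bounded in $L^1+L^\infty$, so the solutions of (6) decay exponentially.

Now suppose that $1+M(s)\Delta_S(s)=0$ with $\operatorname{Re}s>0$. Put $u=e^{st}$ and $x_k=b_ku/(s-\lambda_k)$ for $k\notin S$, and take the exponential response of (6) to $y_f=\Delta_S(s)u$. This is an unbounded solution of the loop. ∎

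## 4. Assumptions and auxiliary estimates

Two further conditions are needed. The first makes residues of both signs available in every frequency range. The second excludes modes that are almost invisible.

**Assumption 4.1.**

- **(A3)** There are $H>0$, $\gamma\in(0,1]$ and $L\in\mathbb N$ such that the following holds for all large $w$. Every block of $w$ consecutive indices, all at least $w$, contains sets $E^+,E^-$ of at most $L$ elements with $\big|\sum_{k\in E^\pm}a_k\mp H\big|\le w^{-\gamma}$.
- **(A4)** There is $\tau\ge0$ such that $|a_k|\ge ck^{-\tau}$ for all $k$.

**Lemma 4.2.** *The prototype with regular $\xi$ satisfies (A1)–(A4). If $\xi$ is rational, one can take $\tau=0$.*

*Proof.* (A1) is clear, and (A2) follows from (3).

Let $\xi=p/q$ with $p+q$ odd. The sequence $(a_k)$ has period $2q$, and its sum over a period is zero. No term vanishes, because $(2k-1)(q-p)$ is odd. This gives (A4) with $\tau=0$. It also gives (A3), where $E^\pm$ index the positive and the negative terms of one period.

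Let $\xi$ be irrational and put $\alpha=(1-\xi)/2$. Then $\operatorname{dist}(j\alpha,\mathbb Z)\ge cj^{-\tau}$ for some $\tau\ge1$ and all $j\ge1$. Since $a_k=\sin(\pi(2k-1)\alpha)$, (A4) follows. Dirichlet's theorem gives coprime $p,q$ with $q\le w$ and $|q\alpha-p|\le1/w$. Thus $q\ge cw^{1/\tau}$, and any $q$ consecutive multiples of $\alpha$ are $2/q$-dense modulo one. Hence (A3) holds with $H=1/2$, $L=1$ and $\gamma=1/(2\tau)$. ∎

**Remark 4.3.** Replace $r$ in (1) by $r-q(z)$, with $q\ge0$ continuous. The classical Sturm–Liouville asymptotics change $\omega_k$ and $a_k$ by $O(1/k)$. Hence (A1)–(A3) persist for regular $\xi$. For regular rational $\xi$, (A4) holds with $\tau=0$ provided that no eigenfunction vanishes at $\xi$.

### 4.1 Conditions for stabilization

The next two lemmas relate stabilization to a spillover that is exponentially small in $\sqrt r$ at frequencies of order $r$.

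**Lemma 4.4.** *Let (A4) hold. There is $C_*\ge1$ such that, for large $r$, a finite set $S$ is stabilizing if it contains all $k\le C_*\sqrt r$, satisfies $\|\Delta_S\|_\infty\le r$, and*
$$|\Delta_S(s)|\le e^{-C_*\sqrt r}\qquad\text{for }\operatorname{Re}s\ge0,\ |s|\le C_*r.$$

*Proof.* Let $U=\{1,\dots,N\}$. For a constant $B\ge2$, let $U'$ consist of the first $N$ indices with $\lambda_k\le-Br$. Then $|\lambda_k|\le CBr$ on $U'$. Here and below, $C$ does not depend on $B$. Define the gains by the partial fraction expansions
$$1+\sum_k\frac{c_kl_k}{s-\lambda_k}=\prod_{j\in U}\frac{s+r}{s-\lambda_j},\qquad 1+\sum_k\frac{g_kb_k}{s-\lambda_k}=\prod_{j\in U\cup U'}\frac{s+r}{s-\lambda_j}.$$
They are nominally stabilizing for every $S\supset U\cup U'$.

Let $k\in U$. Since $|\lambda_k-\lambda_j|\ge cj|k-j|$, we have
$$\prod_{j\in U\setminus\{k\}}|\lambda_k-\lambda_j|\ge c^N(N-1)!\,(k-1)!\,(N-k)!\ge(cr)^{N-1}.$$
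Thus $|c_kl_k|\le C^N$ and $|g_kb_k|\le C^N(2/B)^N$. By (A4), $|g_kl_k|\le(C/B)^N$.

For $\operatorname{Re}s\ge0$, the quotient $|s-\lambda_j|/|s+r|$ is at most $1$ if $j\in U$ and at most $1+CBr/|s+r|$ if $j\in U'$. Therefore (7) gives
$$|M(s)|\le\Big(\frac CB+\frac{Cr}{|s+r|}\Big)^N.$$
Fix $B$ with $C/B\le1/4$. If $C_*$ is large enough, then $|M|<e^{C_*\sqrt r}$ on the half-plane, $|M|\le2^{-N}$ for $|s|\ge C_*r$, and $\max U'\le C_*\sqrt r$. Lemma 3.4 applies. ∎

**Lemma 4.5.** *There is $c_*>0$ such that the following holds for large $r$. If $S$ is stabilizing and $|S|\le e^{c_*\sqrt r}$, then for some $s_0\in[r/2,3r/4]$*
$$|\Delta_S(s)|\le e^{-c_*\sqrt r}\qquad\text{for }|s-s_0|\le r/128.$$

*Proof.* Let $n=|S|\ge c\sqrt r$. Choose an eigenvalue $s_0\in[r/2,3r/4]$ and use the variable $\zeta=128(s-s_0)/r$. By Lemma 3.2, $|\Delta_S|\le Cn$ for $|\zeta|\le32$. Let $\varepsilon=\max_{|\zeta|\le1}|\Delta_S|$, and suppose that $\varepsilon>e^{-c_*\sqrt r}$, where $c_*\le1$ is fixed below.

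We use the minimum modulus theorem in the following form. If $f\not\equiv0$ is holomorphic on $|\zeta|\le32$ and $\max_{|\zeta|\le32}|f|\le e^q\max_{|\zeta|\le1}|f|$, then
$$\min_{|\zeta|=\varrho}|f|\ge e^{-Cq}\max_{|\zeta|\le1}|f|$$
for all $\varrho\in[2,3]$ outside a set of measure at most $1/4$. This is [14, Ch. I, Thm. 11] with $R=4$ and $\eta=1/128$, centred at a maximum point in the closed unit disc.

The hypothesis holds with $q=Cn$ for $\Delta_S$ and for the numerator and denominator of $M$. Hence $\max|M\Delta_S|\le e^{Cn}\min|M\Delta_S|$ on some circle $|\zeta|=\varrho\in[2,3]$. Now $M\Delta_S$ vanishes at $\zeta=0$ by (8), while $1+M\Delta_S$ has no zeros by Lemma 3.4. Rouché's theorem shows that the minimum is at most $1$. Thus $|M\Delta_S|\le e^{Cn}$ for $|\zeta|\le2$.

Let $G=\log(1+M\Delta_S)$ with $G(0)=0$. The Borel–Carathéodory inequality gives $|G|\le Cn$ for $|\zeta|\le1$. The disc $|\zeta|\le1/8$ contains $N_1\ge c\sqrt r$ eigenvalues, with gaps $\asymp r^{-1/2}$ in $\zeta$. Since $G$ is real on the real axis, it vanishes at all of them. Division by the corresponding Blaschke product gives $|G|\le Cn2^{-N_1}$ for $|\zeta|\le1/4$.

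At these eigenvalues, (8) gives $dG/d\zeta=r\Delta_S(\lambda_k)/(128\,b_kc_k)$. By Cauchy's estimate,
$$|\Delta_S(\lambda_k)|\le Cn2^{-N_1}.$$

Let $J=\lfloor c_1\sqrt r\rfloor$ with $c_1>0$ small. Among these eigenvalues we can choose $\zeta_1,\dots,\zeta_J$ with $|\zeta_i-\zeta_j|\ge|i-j|/(8J)$. On the unit disc, the sum of the moduli of their Lagrange polynomials is at most $C^J$, with $C$ absolute. By Hermite's formula on $|\zeta|=32$, the interpolation error for $\Delta_S$ is at most $Cn2^{-J}$. For small $c_1$ it follows that
$$\varepsilon\le Cn\big(C^J2^{-N_1}+2^{-J}\big)\le Cn2^{-J}.$$
For $c_*=c_1/4$ and large $r$ this is a contradiction. ∎

### 4.2 Lower estimates under Assumption (A4)

**Lemma 4.6.** *Let (A4) hold, let $S$ be admissible, and let $m$ be the least index outside $S$. Suppose that $|\Delta_S|\le\varepsilon$ on $|s-s_0|\le\rho$, where $r/2\le s_0\le r+\omega_m^2$ and $0<\rho\le s_0$.*

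*(a) We have $\log(1/\varepsilon)\le C\sqrt{m(1+\tau\log m)}\,\log(Cm^2/\rho)$.*

*(b) For the prototype with $S=\{1,\dots,m-1\}$ and large $m$, we have $\varepsilon\ge c\rho^2m^{-6}$.*

*Proof.* For $k\ge m$ we have $\omega_k^2>r$, so $s_0-\lambda_k\asymp k^2$. Put
$$\beta_k=\frac{b_kc_k}{s_0-\lambda_k},\qquad w_k=\frac{s_0-\lambda_m}{s_0-\lambda_k}\asymp\frac{m^2}{k^2},\qquad \sigma_k=1-w_k\asymp\frac{k-m}k.$$
Then $|\beta_k|\le C/m$ and $|\beta_m|\ge cm^{-1-\tau}$. Cauchy's estimate for the Taylor coefficients of $\Delta_S$ at $s_0$ gives
$$\Big|\sum_{k\notin S}\beta_kw_k^j\Big|\le\varepsilon\,(Cm^2/\rho)^j\qquad(j\ge0).\tag{9}$$

(a) We construct a polynomial that isolates the term $k=m$. For $q\in\mathbb N$ and a constant $B\ge1$, put $m'=m+q$ and $d=\lceil\sqrt{Bm'/q}\,\rceil$. The polynomial
$$\varphi(\sigma)=\frac{1-T_d(1-2\sigma)}{2d^2\sigma}$$
satisfies $\varphi(0)=1$ and $0\le\varphi(\sigma)\le\min\{1,1/(d^2\sigma)\}$ on $[0,1]$. Define
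$$P(w)=w\,\varphi(1-w)^{q+2}\prod_{j=1}^q\Big(1-\frac{1-w}{\sigma_{m+j}}\Big).$$
Then $P(w_m)=1$, and $P(w_k)=0$ for $m<k\le m+q$. For $k>m+q$,
$$|P(w_k)|\le w_k\Big(\frac q{Bm'\sigma_k}\Big)^{q+2}\frac{(Cm'\sigma_k)^q}{q!}\le C\Big(\frac CB\Big)^q\frac{q^2}{(k-m)^2}.$$
Fix $B$, independently of $q$, so that $\sum_{k>m}|P(w_k)|\le e^{-q}$. For $q=\lceil C(1+\tau\log m)\rceil$ with $C$ large, this gives
$$\Big|\sum_{k\notin S}\beta_kP(w_k)\Big|\ge cm^{-1-\tau}.$$

The degree of $P$ is at most $C\sqrt{m'q}$. Since $|\varphi|\le1$ on $[0,1]$, the sum of the moduli of the coefficients of $P$ is at most
$$C^{d(q+2)}\frac{(Cm')^q}{q!}\le e^{C\sqrt{m'q}}.$$
As $m'\le Cm$, comparison with (9) proves (a).

(b) For $k\ge m-1$ put $\psi_k=\omega_kw_k^2P(w_k)/\omega_m$, where now $P(w)=1$ or $P(w)=w-1$. The differences of order $j\le3$ of this sequence are $O(m^3k^{-3-j})$. We use $a_{k+1}+a_{k-1}=2a_k\cos\theta$ and sum by parts:
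$$(2-2\cos\theta)\sum_{k\ge m}a_k\psi_k=a_m\psi_{m-1}-a_{m-1}\psi_m-\sum_{k\ge m}a_k(\psi_{k+1}-2\psi_k+\psi_{k-1}).$$
The last sum is $O(m^{-2})$, by (3) and one more summation by parts.

For $P=1$ the right side equals $a_m-a_{m-1}+O(1/m)$. For $P=w-1$ it equals $a_m\psi_{m-1}+O(m^{-2})$, where $\psi_{m-1}\asymp1/m$. By (3), at least one of the two has modulus at least $c/m$. On the other hand,
$$\Big|\sum_{k\ge m}a_k\psi_k\Big|=\frac{s_0-\lambda_m}{2\omega_m}\Big|\sum_{k\ge m}\beta_kw_kP(w_k)\Big|\le Cm\,\varepsilon\,(m^2/\rho)^2$$
by (9). This proves (b). ∎

### 4.3 Selection of modes under Assumption (A3)

The following lemma is the central construction. We move through the spectrum in short cells. In each cell a few modes are retained so that the omitted ones nearly cancel. The remaining error is passed on to faster modes, where it is cancelled in turn.

**Lemma 4.7.** *Let (A3) hold. There are constants $\nu_0\in\mathbb N$ and $C_0\ge1$ with the following property. Let $J_0\ge\dots\ge J_{T-1}\ge\nu_0$ be integers, and put $K=C_0J_0^2$ and $V_p=2^{-p}/K$. Then there is a set $S$, containing all $k$ with $\omega_k<K$, such that*
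$$|S|\le C\sum_{p<T}\Big(J_p+\frac{J_p^2}{p+1}\Big)\tag{10}$$
*and*
$$\Big\|\sum_{k\notin S}a_k\Phi(v_k)\Big\|\le C\Big(\max_{p<T}E_p+2^{-T}\sup\|\Phi'\|\Big).\tag{11}$$
*Here $\Phi$ is any $C^1$ function from $(0,2/K]$ to a Banach space with bounded derivative and $\Phi(0+)=0$. The number $E_p$ is the supremum, over $\alpha\in[V_{p+1},V_p]$, of the error of best uniform approximation of $\Phi'$ on $[0.99\alpha,1.01\alpha]$ by polynomials of degree at most $J_p$.*

*Proof.* Define $A(v)=\sum_{k\notin S,\ v_k\ge v}a_k$. By (A2), $A$ grows at most logarithmically as $v\to0$. Summation by parts gives
$$\sum_{k\notin S}a_k\Phi(v_k)=\int_0^{V_0}A(v)\Phi'(v)\,dv.\tag{12}$$
We retain all modes with $v_k>V_0$ and omit all modes with $v_k\le V_T$. In Steps 1–4 the constants $c,C,C_1,C_2$ do not depend on $\nu_0$ or $C_0$. We choose $\nu_0$ first, as required in Step 4, and then $C_0$.

*Step 1: Cells.* For $p<T$ put
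$$\nu_p=\min\{J_p,\ \nu_0+\lfloor\gamma p/4\rfloor\},\qquad R_p=\big\lceil(400J_p/\nu_p)^2\big\rceil.$$
We call $(V_{p+1},V_p]$ *scale $p$* and divide it into $R_p$ cells $(\alpha,\alpha+\eta_p]$ of length $\eta_p=V_{p+1}/R_p$. The sequence $R_p$ is nonincreasing. Hence
$$\eta_{p-1}\le2\eta_p,\qquad\nu_{p-1}\ge\nu_p-1,\qquad\nu_p\ge\nu_0.\tag{13}$$

In scale $p$ the gaps between the $v_k$ are $\asymp V_p^2$. A cell therefore contains $\asymp W_p$ of these points, where $W_p=\eta_p/V_p^2\ge cC_02^p$. By the choice of $\nu_p$,
$$\sup_p\ \nu_p^2\,2^{\nu_p}W_p^{-\gamma/2}\le C\,4^{\nu_0}C_0^{-\gamma/2}.\tag{14}$$
The right side is as small as we wish if $C_0$ is large.

The cells are processed in the order of decreasing $v$. Each cell deposits finitely many point masses below itself. When the cell $I=(\alpha,\alpha+\eta]$ of scale $p$ is reached, let $\mu_I$ be the measure deposited in it, and let $A_I=\sum_{k\notin S,\ v_k>\alpha+\eta}a_k$. We drop the index $p$ and maintain the conditions
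$$|A_I|\le C_1,\qquad\|\mu_I\|\le\eta/\nu^2.\tag{15}$$
For the first cell both quantities vanish.

*Step 2: Selection within a cell.* Let $\pi_I$ be the polynomial of degree less than $\nu$ whose moments of orders $0,\dots,\nu-1$ on $I$ equal those of $\mu_I$. Expansion in Legendre polynomials gives $|\pi_I|\le\nu^2\|\mu_I\|/\eta\le1$ on $I$. By (A2), the function
$$\varphi(v)=\pi_I(v)+\sum_{v\le v_k\le\alpha+\eta}a_k$$
satisfies $|\varphi|\le C_2$ on $I$. Choose levels $z^\pm\in-A_I+H\mathbb Z$ with $C_2\le\pm z^\pm\le C_2+H$.

There is a function $Z^*:I\to\{z^-,z^+\}$ with at most $\nu$ jumps whose moments of orders less than $\nu$ equal those of $\varphi$. To see this, maximize the moment of order $\nu$ among all functions with values in $[z^-,z^+]$ and with these lower moments. A maximizer gives a boundary point of the compact convex set of moment vectors in $\mathbb R^{\nu+1}$. It therefore maximizes the integral against some nonzero polynomial of degree at most $\nu$, and so it switches only at zeros of that polynomial.

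We approximate $Z^*$ by
$$Z(v)=-A_I+\sum_{k\in S,\ v\le v_k\le\alpha+\eta}a_k.$$
Starting from the value $-A_I$ at the upper end of $I$, the function $Z^*$ is produced by at most $C\nu$ jumps of size $\pm H$, some of which occur at the same point. Divide the indices in the cell into blocks of length $w=\lceil\sqrt W\rceil$, ignoring a remainder. By (14) there are more blocks than jumps, and (A3) applies to each block. Assign to each jump in turn a nearest unused block, and put its subset $E^+$ or $E^-$ into $S$, according to the sign of the jump. Omit all other modes of the cell.

Each jump is displaced by at most $C\nu\eta W^{-1/2}$, and its size changes by at most $W^{-\gamma/2}$. For large $C_0$, (14) gives
$$\|Z-Z^*\|_{L^1(I)}\le C\nu^2W^{-\gamma/2}\eta\le2^{-\nu}\eta,$$
and $|Z-Z^*|\le1$ after all jumps have been made. On $I$ we have $A=\varphi-\pi_I-Z$. The first condition in (15) therefore passes to the next cell with $C_1=2C_2+H+1$.

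The *error measure* $e_I=A\,dv|_I+\mu_I$ can be written as
$$e_I=\big[(\varphi-Z^*)\,dv+\mu_I-\pi_I\,dv\big]+(Z^*-Z)\,dv.\tag{16}$$
The bracket has norm at most $C\eta$ and annihilates polynomials of degree less than $\nu$. The last term has norm at most $2^{-\nu}\eta$.

*Step 3: Passing on the error.* Consider the Chebyshev points of $[0.99\alpha,\alpha]$,
$$\alpha_j=\alpha\Big(1-\frac{1-\cos(j\pi/J)}{200}\Big),\qquad j=0,\dots,J,$$
and let $\ell_j$ be their Lagrange polynomials. The cell $I$ deposits the measure
$$d_I=\sum_{j=0}^J\Big(\int\ell_j\,de_I\Big)\delta_{\alpha_j}.$$
By construction, $e_I-d_I$ annihilates all polynomials of degree at most $J$.

To estimate $\ell_j$, map $[0.99\alpha,\alpha]$ affinely onto $[-1,1]$. The disc $|v-\alpha|\le2\eta$ is mapped into
$$|x-1|\le\frac{\nu^2}{400J^2}\le\cosh\beta-1,\qquad\text{where }\beta=\frac{\nu}{14J}.$$
In the variable $x$, the zeros of $\ell_j$ are real and at most $1$. So on this disc $|\ell_j|$ is bounded by its value at $x=\cosh\beta$. The node polynomial is $(x^2-1)T_J'(x)$, and its derivative at each node has modulus at least $J^2$. Consequently
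$$|\ell_j|\le\frac{\sinh\beta\,\sinh J\beta}{J\big(\cosh\beta-\cos(j\pi/J)\big)}\le\frac{J\sinh\beta\,\sinh J\beta}{(J\beta)^2/2+2j^2}\le\frac{C2^{\nu/2}}{1+j^2}.$$
On $I$, the Taylor polynomial of $\ell_j$ of degree $\nu-1$ at $\alpha$ has an error of at most $2^{1-\nu}$ times this bound. Together with (16) this gives
$$\Big|\int\ell_j\,de_I\Big|\le\frac{C\eta\,2^{-\nu/2}}{1+j^2}.\tag{17}$$

*Step 4: The deposited masses stay small.* A cell $I$ of scale $p$ receives masses only from earlier cells of the scales $p'\in\{p-1,p\}$. For fixed $p'$ and $j$, the points $\alpha_j$ of different cells are at least $0.99\eta_{p'}$ apart. So $I$ contains at most $1+2\eta_p/\eta_{p'}$ of them. By (17) and (13),
$$\|\mu_I\|\le C\sum_{p'}(\eta_{p'}+\eta_p)2^{-\nu_{p'}/2}\le C\eta_p2^{-\nu_p/2}\le\eta_p/\nu_p^2,$$
provided that $\nu_0$ is large enough. This is the second condition in (15), and the induction is complete.

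*Step 5: Summation.* Each cell of scale $p$ contributes at most $C\nu_p$ modes. Hence $|S|\le CK+C\sum_pJ_p^2/\nu_p$, which implies (10).

Let $\mu_\infty$ be the measure deposited in $(0,V_T]$. It comes from the last scale, so $\|\mu_\infty\|\le CV_T$ by (17). Since $\sum_Id_I=\sum_I\mu_I+\mu_\infty$, we have
$$A\,dv|_{(V_T,V_0]}=\sum_I(e_I-d_I)+\mu_\infty.$$
For a cell of scale $p$, the measure $e_I-d_I$ has norm at most $C\eta_p$ and is supported in $[0.99\alpha,1.01\alpha]$. Its contribution to (12) is therefore at most $C\eta_pE_p$. The lengths of all cells add up to at most $1$.

Finally, $|A(v)|\le C(1+\log(V_T/v))$ on $(0,V_T]$ by Step 2 and (A2). So this interval and $\mu_\infty$ together contribute at most $CV_T\sup\|\Phi'\|$. This proves (11). ∎

## 5. Main results

The first theorem determines the least spillover gain that is available for a small-gain argument.

**Theorem 5.1.** *Let (A1)–(A4) hold and fix $r\ge1$. For all sufficiently large $n$,*
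$$e^{-C\sqrt{n(1+\tau\log n)}}\le\inf_S\|\Delta_S\|_\infty\le\inf_S\|h_S\|_1\le e^{-c\sqrt{n/\log n}},$$
*where the infima are taken over the admissible sets with $|S|\le n$.*

*Proof.* The first omitted index satisfies $m\le n+1$. Lemma 4.6(a) with $s_0=\rho=\omega_m^2$ gives the lower bound.

For the upper bound, apply Lemma 4.7 with $\Phi=F$ and $J_p=T=d$. For large $d$ the resulting set is admissible. By (4), $F'$ is holomorphic and bounded on each disc $|v-\alpha|\le\alpha/4$ with $0<\alpha\le V_0$. Taylor expansion at $\alpha$ gives $E_p\le C25^{-d}$. Thus $\|h_S\|_1\le C2^{-d}$ and $|S|\le Cd^2\log d$. Take $d=\lfloor c\sqrt{n/\log n}\rfloor$. ∎

The second theorem determines the required dimension of the observer.

**Theorem 5.2.** *Let (A1)–(A4) hold. For all sufficiently large $r$,*
$$c\,\frac r{(\log r)^2(1+\tau\log r)}\le n^*(r)\le C\,\frac{r\log\log r}{(\log r)^2}.$$
*In particular, $n^*(r)=N^{2+o(1)}$. This applies to the prototype for every regular $\xi$, with $\tau=0$ if $\xi$ is rational.*

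*Proof.* Let $S$ be stabilizing. For the lower bound we may assume that $|S|\le r$. Lemma 4.5 and Lemma 4.6(a) with $\rho=r/128$ give
$$c_*\sqrt r\le C\sqrt{m(1+\tau\log r)}\,\log r.$$
Since $|S|\ge m-1$, the lower bound follows.

For the upper bound, let $D=4C_*\sqrt r$ and apply Lemma 4.7 with
$$J_p=\nu_0+\Big\lceil\frac D{\log r+p}\Big\rceil,\qquad T=\lceil D\rceil.$$
Then $K\ge r/(\log r)^2$, so $S$ contains all $k\le C_*\sqrt r$ when $r$ is large. Taking $\Phi=F$ in (11) and using (4), we obtain $\|\Delta_S\|_\infty\le C\le r$.

Now let $|s|\le C_*r$ and $\Phi=f_s$. The function $f_s'$ is holomorphic and bounded by $C$ on a disc $|v|\le c/\sqrt r$. For large $r$, the ratio of $1.01V_p$ to the radius of this disc is at most
$$C2^{-p}\sqrt r/K\le e^{-(\log r+p)/3}.$$
Taylor expansion at $0$ therefore gives $E_p\le Ce^{-D/3}$. By (11),
$$|\Delta_S(s)|\le Ce^{-D/3}\le e^{-C_*\sqrt r}.$$
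Hence $S$ is stabilizing by Lemma 4.4. Finally, (10) gives
$$|S|\le C\sqrt r\log r+Cr\sum_{p\ge0}\frac1{(p+1)(\log r+p)^2}\le C\,\frac{r\log\log r}{(\log r)^2}.\qquad∎$$

The usual choice of modes behaves very differently.

**Proposition 5.3.** *Consider the prototype with regular $\xi$, and let $S_n=\{1,\dots,n\}$.*

*(a) For fixed $r$ and large $n$, we have $cn^{-2}\le\|\Delta_{S_n}\|_\infty\le\|h_{S_n}\|_1\le Cn^{-1}$.*

*(b) For large $r$, the set $S_n$ is not stabilizing if $n\le e^{c\sqrt r}$, and it is stabilizing if $n\ge e^{C\sqrt r}$.*

*Proof.* Part (a) follows from Lemma 3.2 and from Lemma 4.6(b) with $s_0=\rho=\omega_{n+1}^2$.

If $S_n$ is stabilizing and $n\le e^{c_*\sqrt r}$, then Lemmas 4.5 and 4.6(b) give $cn^{-6}\le e^{-c_*\sqrt r}$. This proves the first half of (b). The second half follows from Lemmas 3.2 and 4.4. ∎

**Remark 5.4.** Residues of both signs are essential. Suppose that (A1) holds and $ck^{-\tau}\le b_kc_k\le C$, as for Neumann actuation with a collocated sensor. Then (A2) holds, and $\Delta_S(s_0)\ge cm^{-2-\tau}$ in Lemma 4.5, where $m\le|S|+1$. Every stabilizing set therefore has at least $e^{c\sqrt r}$ elements. For modal observers, a non-collocated configuration can thus require exponentially fewer modes than a collocated one.

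**Remark 5.5.** Multiplying all signals by $e^{\delta t}$ replaces $r$ by $r+\delta$. Theorem 5.2 therefore also describes a fixed plant for which the nominal and the true loop must decay at a rate greater than $\delta$. The required number of modes is $\delta^{1+o(1)}$ as $\delta\to\infty$.

## 6. A polynomial bound on the selected indices

The construction in Theorem 5.2 uses indices up to $e^{C\sqrt r}$. For the prototype such fast modes can be avoided. No attempt is made to optimize the exponent below.

**Theorem 6.1.** *For the prototype with regular $\xi$ and all sufficiently large $r$, there is a stabilizing set $S$ with $\max S\le Cr^{24}$.*

*Proof.* Let $J=\lceil C_*\sqrt r\,\rceil$, $Q=J^{24}$ and $w_k=\omega_Q/\omega_k$. Retain all $k\le Q$ and omit all $k>Q^2$. Retain each remaining index independently with probability $1/2$. Define the random vector $Z\in\mathbb R^J$ by
$$Z_j=\sum_{k\notin S}a_kw_k^j.$$
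We show that some outcome satisfies $|Z|\le e^{-J}$.

For $\eta\in\mathbb R^J$ put $P(w)=\sum_{j=1}^J\eta_jw^j$, $\ \|P\|=\max_{[0,1]}|P|\le\sqrt J|\eta|$, and $\alpha_k=a_kP(w_k)$. The characteristic function of $Z$ is
$$\chi(\eta)=\mathbb E\,e^{2\pi\mathrm i\,\eta\cdot Z}=e^{2\pi\mathrm i\,\vartheta}\prod_{Q<k\le Q^2}\cos(\pi\alpha_k),\qquad\vartheta=\frac12\sum_{Q<k\le Q^2}\alpha_k+\sum_{k>Q^2}\alpha_k.$$
The variation of $P$ on $[0,1]$ is at most $2J\|P\|$. So (3) and summation by parts give $|\vartheta|\le CJ\|P\|$. With $\varepsilon=e^{-2J}$, Fourier inversion gives
$$\mathbb E\,e^{-\pi|Z|^2/\varepsilon^2}=\varepsilon^J\int_{\mathbb R^J}e^{-\pi\varepsilon^2|\eta|^2}\operatorname{Re}\chi(\eta)\,d\eta.\tag{18}$$
For large $J$ we divide the integral into three parts.

- Where $\|P\|\le J^{-2}$, the integrand is positive. On the ball $|\eta|\le Q^{-2}$ it is at least $1/4$. This part of the integral is thus at least $Q^{-3J}/4$.
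- Where $\|P\|>J^{-2}$ and $|\eta|>e^{3J}$, the Gaussian factor bounds the modulus of the integral by $\varepsilon^{-J}2^{J/2}\exp(-e^{2J})$.
- In the remaining region, $J^{-2}<\|P\|\le e^{4J}$. Lemma A.2 and the inequality $|\cos\pi x|\le\exp(-\operatorname{dist}(x,\mathbb Z)^2)$ give $|\chi|\le e^{-J^3}$. This part has modulus at most $e^{2J^2-J^3}$.

The first part dominates, so (18) is at least $e^{-3J^2}$. Hence some outcome has $|Z|\le J\varepsilon\le e^{-J}$.

Fix this outcome. The same formula defines $Z_j$ for $j>J$, and there $|Z_j|\le CQ$. For $|s|\le C_*r$ we have $|s-r|\le e^{-4}\omega_Q^2$, and therefore
$$|\Delta_S(s)|=\Big|\frac2{\omega_Q}\sum_{i\ge0}\Big(\frac{r-s}{\omega_Q^2}\Big)^iZ_{2i+1}\Big|\le e^{-J}\le e^{-C_*\sqrt r}.$$
Moreover, $\|h_S\|_1\le C/Q+\sum_{Q<k\le Q^2}C/k\le r$. By Lemma 4.4 the set $S$ is stabilizing, and $\max S\le Q^2\le Cr^{24}$. ∎

## 7. Conclusions

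For the non-collocated prototype with a regular sensor position, a modal observer built from the slowest modes needs exponentially many of them in terms of the number $N$ of unstable modes. With the same controller structure and a suitable choice of modes, the required dimension is $N^{2+o(1)}$. The reason is that the omitted modes can be made to cancel, which reduces the spillover gain from an algebraic rate to $\exp(-n^{1/2+o(1)})$.

The results are asymptotic and use exact modal data. It remains open to remove the logarithmic gaps, and to decide whether one set can have both nearly minimal size and polynomially bounded indices.

## Appendix A. Distance from the integers

Two known results are used.

- A nonzero algebraic integer of degree at most $R$ that is not a root of unity has a conjugate of modulus greater than $1+1/(30R^2\log6R)$ [3].
- For each $d\ge1$ there is a polynomial $H_d$ of degree at most $d$ with $H_d(0)=1$, $H_d(1)=0$ and $|H_d|\le e^{C/d}$ on the unit circle, where $C$ is absolute [9].

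**Lemma A.1.** *Let $R$ be large and $Q\ge R^6$. Let $X_0,\dots,X_Q$ be integers with $|X_i|\le e^R$. Suppose that they satisfy a linear recurrence whose characteristic polynomial has degree at most $R$, coefficients in $\{0,\pm1\}$ and nonzero constant term. Then*
$$X_0^2\le\frac{CR^2}Q\sum_{i=1}^QX_i^2.$$

*Proof.* Assume that $X_0\ne0$, and extend the sequence by the recurrence. Its minimal polynomial $\mu$ is monic with integer coefficients and is also minimal over $\mathbb C$. The roots of $\mu$ are nonzero and have modulus less than $2$.

Suppose that some root is not a root of unity. By [3], $\mu$ has a root $\beta$ with $|\beta|\ge1+R^{-3}$. Apply $\mu(z)/(z-\beta)$ to the sequence, with $z$ acting as the shift. The result is a geometric sequence $Y\beta^i$, where $Y\ne0$ by minimality and $Y\in\mathbb Z[\beta]$. All conjugates of $Y$, and also $Y\beta^{Q-R}$, have modulus at most $3^Re^R\le e^{3R}$. The algebraic norm of $Y$ is a nonzero integer, so $|Y|\ge e^{-3R(R-1)}$. Thus $(1+R^{-3})^{Q-R}\le e^{3R^2}$, which contradicts $Q\ge R^6$.

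All roots therefore lie on the unit circle. Let $d=\lfloor Q/R\rfloor$ and
$$\sum_ip_iz^i=\prod_\beta H_d(z/\beta),$$
where the product runs over the roots of $\mu$ with multiplicity. This polynomial is divisible by $\mu$, has degree at most $Q$, and has $p_0=1$. By Parseval's identity, $\sum_{i\ge1}|p_i|^2\le e^{2CR/d}-1\le CR^2/Q$. Apply the Cauchy–Schwarz inequality to $X_0=-\sum_{i\ge1}p_iX_i$. ∎

**Lemma A.2.** *Consider the prototype. Let $J$ be large, $Q=J^{24}$ and $w_k=\omega_Q/\omega_k$. Let $P$ be a real polynomial of degree at most $J$ with $P(0)=0$ and $J^{-2}\le\|P\|\le e^{4J}$, and put $\alpha_k=a_kP(w_k)$. Then*
$$\sum_{Q<k\le Q^2}\operatorname{dist}(\alpha_k,\mathbb Z)^2\ge J^3.$$

*Proof.* Put $B=J^{12}$ and $R=J^3$. Markov's inequality gives $|P'|\le2J^2\|P\|$ on $[0,1]$. Hence $|P(w)|\le2J^2\|P\|w$, and $|P|\ge\|P\|/2$ on an interval of length $1/(4J^2)$ in $[1/(4J^2),1]$. This interval contains $w_k$ for $B$ consecutive indices $k\in(Q,4J^2Q]$. By (3), at least $B/3$ of these indices have $|a_k|\ge c$.

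For each such index $k_0$ put $z_i=\alpha_{k_0+Bi}$. Then
$$|z_0|\ge c\|P\|,\qquad|z_i|\le C|z_0|\min\{1,J^2B/i\}\quad(i\ge1).\tag{19}$$
The progressions $k_0+Bi$, $0\le i\le Q$, are disjoint and lie in $(Q,Q^2]$. We claim that each contains a term with $\operatorname{dist}(z_i,\mathbb Z)\ge J^{-4}$. The sum in the lemma is then at least $BJ^{-8}/3\ge J^3$.

Suppose instead that $|z_i-X_i|<J^{-4}$ for integers $X_0,\dots,X_Q$. By the pigeonhole principle there are $e_0,\dots,e_R\in\{0,\pm1\}$, not all zero, such that
$$\Big|\sum_{j=0}^Re_j\,e^{\mathrm ijB\theta}(j/R)^d\Big|\le e^{-6J}\qquad(0\le d<J).\tag{20}$$
Indeed, the $2^{R+1}$ vectors with entries $0$ and $1$ have images in only $e^{O(J^2)}$ boxes of the required size.

For $i\ge-R$ define
$$\Psi_i(x)=P\Big(\frac{\omega_Q}{\omega_{k_0+Bi}+\pi BRx}\Big).$$
For $|x|\le e^6$, the argument of $P$ lies within $O(BR/Q)\le J^{-2}$ of $[0,1]$. Bernstein's growth inequality gives $|\Psi_i|\le C\|P\|$ there. So the $d$-th Taylor coefficient of $\Psi_i$ has modulus at most $C\|P\|e^{-6d}$. Since
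$$z_{i+j}=\operatorname{Im}\big(e^{\mathrm i(k_0+Bi-1/2)\theta}e^{\mathrm ijB\theta}\big)\,\Psi_i(j/R),$$
it follows from (20) that
$$\Big|\sum_{j=0}^Re_jz_{i+j}\Big|\le CR\,\|P\|\,e^{-6J}<\frac12\qquad(i\ge-R).$$

Replacing the $z_i$ by the $X_i$ changes such a sum by at most $(R+1)J^{-4}<1/2$. The result is an integer, so it is zero. After vanishing coefficients at both ends are discarded, $X_0,\dots,X_Q$ therefore satisfy the hypotheses of Lemma A.1.

Since $|z_0|\ge cJ^{-2}$, we have $X_0\ne0$ and $|z_0|\le2|X_0|$. Also $|X_i|\le2|z_i|$. By (19), $\sum_{i\ge1}X_i^2\le CJ^2BX_0^2$. Lemma A.1 now gives
$$1\le\frac{CR^2J^2B}Q=CJ^{-4},$$
which is false for large $J$. ∎

## References

1. M. Bajodek, H. Lhachemi, G. Valmorbida, Design of low-dimensional controllers for high-dimensional systems, arXiv:2310.13477.
2. M. J. Balas, Feedback control of linear diffusion processes, *Int. J. Control* 29 (1979).
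3. P. E. Blanksby, H. L. Montgomery, Algebraic integers near the unit circle, *Acta Arith.* 18 (1971).
4. P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on $[0,1]$, *Proc. London Math. Soc.* 79 (1999).
5. P. Deift, C. S. Güntürk, F. Krahmer, An optimal family of exponentially accurate one-bit sigma-delta quantization schemes, *Comm. Pure Appl. Math.* 64 (2011).
6. G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.
7. L. Grüne, T. Meurer, Finite-dimensional output stabilization for a class of linear distributed parameter systems — a small-gain approach, arXiv:2104.06102.
8. C. S. Güntürk, One-bit sigma-delta quantization with exponential accuracy, *Comm. Pure Appl. Math.* 56 (2003).
9. G. Halász, On the first and second main theorem in Turán's theory of power sums, in: *Studies in Pure Mathematics*, Birkhäuser, 1983.
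10. C. Harkort, J. Deutscher, Finite-dimensional observer-based control of linear distributed parameter systems using cascaded output observers, *Int. J. Control* 84 (2011).
11. S. Karlin, W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.
12. R. Katz, E. Fridman, Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement, arXiv:2011.07256.
13. G. Kuperberg, S. Lovett, R. Peled, Probabilistic existence of regular combinatorial structures, *Geom. Funct. Anal.* 27 (2017).
14. B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1980.
15. H. Lhachemi, C. Prieur, Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement, arXiv:2108.10664.
16. V. Natarajan, L. Paunonen, Reduced-order control of parabolic systems with unbounded input and output operators, arXiv:2612.43405.
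17. Y. Sakawa, Feedback stabilization of linear diffusion systems, *SIAM J. Control Optim.* 21 (1983).
18. R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, 1963.
19. A. Selivanov, E. Fridman, Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality, arXiv:2501.16041.
20. P. Vuillemin, A. Maillard, C. Poussot-Vassal, Optimal modal truncation, arXiv:2009.11540.
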